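# Max-Weight Scheduling for Single-Stream Receivers in Massive MU-MIMO Networks: A $1-1/e+\Theta(1/\sqrt{\log M})$ Threshold under Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the transmission scheduling layer of the WiFlix video streaming scheme of Bethanabhotla, Caire and Neely, in which helpers with $M$ antennas choose groups of users for zero-forcing beamforming. When users can decode several streams at once, a sorting rule solves the max-weight problem exactly. For "dumb" receivers, which decode one stream, the scheme has only a heuristic. We determine how far this heuristic can be improved, in the worst case over path gains and queue lengths. We give a randomized polynomial-time scheduler that attains in expectation a fraction $1-1/e+\Omega(1/\sqrt{\log M})$ of the optimum. We then show that no such scheduler guarantees more than $1-1/e+O(1/\sqrt{\log M})$, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Without the conjecture, a ratio of $1-1/e+\varepsilon$ is NP-hard for large $M$, and exact scheduling is NP-hard for every $M\ge 8$. Under the conjecture and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the same threshold governs the sum video quality of stable policies with polynomial time and memory, measured against the lookahead benchmark on adversarial sample paths.

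## I. Introduction

In a dense wireless network, a user who streams video is often within range of several infrastructure nodes, called *helpers*. WiFlix [1] exploits this through a cross-layer design. Each user adapts its video quality to the length of a request queue, and the helpers maximize the sum of the rates weighted by these lengths. The performance guarantee of [1] needs this Max-Weighted Sum Rate (MWSR) problem to be solved in every slot.

With massive multiuser MIMO (MU-MIMO), the rate of a user depends on the size of its group but not on the other members. Each helper can therefore try every size and sort its users. This *sort & greedy* rule is optimal if a user collects the rates of all helpers that select it. For a *dumb receiver*, which decodes one stream per slot, [1] keeps the same rule and discards all but the strongest stream. The loss is small in the simulations of [1], but no guarantee is given. We ask what the best efficient scheduler for dumb receivers can guarantee.

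### A. Motivation and related work

If each helper has a fixed number of streams, scheduling dumb receivers is a bipartite matching problem with capacities, and is solvable exactly [2], [3]. If group sizes vary but receivers decode all streams, the problem is solved in [1]. The difficulty arises only when variable sizes and dumb receivers are combined. Joint association and beamformer design is known to be NP-hard [4], but there the decisions also change the interference. We know of no earlier inapproximability result for the rate model of [1].

Write $\rho=1-1/e$. General allocation methods give the ratio $\rho$ by rounding a configuration linear program [5], [6]. One can also view the choice of sizes as submodular maximization with $M$ options per helper. The measured continuous greedy algorithm [7] then approaches $1-(1-1/M)^M=\rho+\Theta(1/M)$. This is the best guarantee in terms of $M$ that we can extract from earlier work.

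On the negative side, $\rho$ is the threshold for maximum coverage [8] and for welfare maximization with coverage valuations [9], [10]. Those results use arbitrary set systems, whereas our objective comes from one rate formula with a single parameter per link.

Our sharpest converse assumes the Unique Games Conjecture (UGC) [11]. A proof of the UGC has been announced in [12]. We keep it as an explicit hypothesis.

### B. Contributions

- We give a centralized randomized scheduler with ratio $\rho+\Omega(1/\sqrt{\log M})$. It uses sort & greedy as a subroutine.
- We construct networks in which the choice of a group size acts as the choice of a color in a coverage problem. They show that the limit $\rho$ is optimal unless $\mathrm P=\mathrm{NP}$. Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the order $1/\sqrt{\log M}$ is optimal too.
- We transfer both bounds to long-run sum video quality. The converse covers all stable policies with polynomial time and memory, under the UGC and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
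- We show that for every $M\ge8$ there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

The square root has a simple source. Suppose that rates are about $r$ nats. A helper that loses users to its neighbors can serve the remaining ones faster, which gives a relative gain of order $1/r$. On the other hand, sizes within a factor $e^{\delta r}$, for small $\delta$, give nearly equal rates. There are thus only about $(\log M)/r$ essentially different sizes, and merging groups of similar size gains order $r/\log M$. The larger of the two gains is smallest at $r\approx\sqrt{\log M}$.

All results concern worst-case path gains, with no geometric restriction, so they do not contradict the simulations of [1]. The constants are not optimized, and the second-order converse is informative only for extremely large $M$.

## II. System Model

### A. Helpers and receivers

Let $\mathcal H$ be the set of helpers, each with $M\ge2$ antennas, and let $\mathcal U$ be the set of users. Helper $h$ may serve the users in $\mathcal N(h)\subseteq\mathcal U$. The rational number $g_{hu}\ge0$ is the power received by $u$ from $h$, normalized by the noise. As in [1], a user in a group of size $S\le M$ at helper $h$ is offered the rate

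$$c_{hu}(S)=\log(1+a_{hu}x_S),\qquad x_S=\frac{M+1-S}{S},\qquad a_{hu}=\frac{g_{hu}}{1+\sum_{h'\ne h}g_{h'u}}. \tag{1}$$

Logarithms are natural. The rate is non-increasing in $S$. Each user has at most one helper with $a_{hu}\ge1$, since such a helper is strictly the strongest.

A *schedule* is a family of sets $A_h\subseteq\mathcal N(h)$ with $|A_h|\le M$. A dumb receiver obtains

$$\mu_u=\max\{c_{hu}(|A_h|):u\in A_h\},$$

where the maximum of the empty set is zero. We may take the sets to be disjoint, because removing a user from the groups it does not decode lowers no rate.

### B. Request queue dynamics

For the streaming results we take one chunk per slot and use the sum of the time-averaged qualities as the utility. This is the case $\alpha=0$ of the fairness family in [1].

In slot $t$, user $u$ chooses a size $B_u(t)$ and a quality $D_u(t)$ from a finite menu. The menu contains $(0,0)$, and its other items have size in $[B_{\min},\kappa]$, with $B_{\min}>0$, and quality in $[0,D_{\max}]$. All rates are at most $\kappa$. The queues start empty and obey

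$$Q_u(t+1)=\max\{Q_u(t)+B_u(t)-\mu_u(t),0\}. \tag{2}$$

We call them *stable* if $\mathbb E Q_u(t)=o(t)$ for all $u$. The gains and menus in slot $t$ are arbitrary and may depend on the past.

Time is divided into frames of $T$ slots. The benchmark $\phi_j^{\rm opt}$ is the largest sum quality per slot in frame $j$ for an oracle that knows the frame in advance. The oracle also has dumb receivers, and must give each user at least as much service within the frame as that user requests.

## III. Problem Formulation and Scheduling Policy

Given rational weights $Q_u\ge0$, the MWSR problem is

$$\text{maximize } W=\sum_{u}Q_u\mu_u\quad\text{over all schedules}. \tag{3}$$

Let $W^*$ be its optimum, which we assume positive. A scheduler has *ratio* $\beta$ if $\mathbb EW\ge\beta W^*$ on every instance.

**Remark 1.** The heuristic of [1] has no positive ratio for (3). Take $n$ helpers and $nM$ users, with all links present and all gains and weights equal to one. The helpers run the same deterministic rule on the same data, so they select the same group. Disjoint groups of that size would earn $n$ times as much.

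### A. The linear relaxation

Put $w_{hu}(S)=Q_uc_{hu}(S)$. With $A$ ranging over the nonempty admissible groups of $h$, consider

$$\begin{aligned}\text{maximize }\;&\sum_{h,A}z_{hA}\sum_{u\in A}w_{hu}(|A|)\\ \text{subject to }\;&\sum_Az_{hA}\le1\ \ \forall h,\qquad\sum_h\sum_{A\ni u}z_{hA}\le1\ \ \forall u,\qquad z\ge0.\end{aligned}\tag{4}$$

Its value $Z$ is at least $W^*$. To separate the dual constraints, we must maximize $\sum_{u\in A}(w_{hu}(|A|)-\pi_u)$ for given prices $\pi_u$. Sort & greedy does this. The ellipsoid method [13] therefore finds an optimal vertex $z$ in polynomial time. We assign each helper's unused mass to the empty set, so that $z_h$ is a probability distribution.

The bipartite graph of pairs $(h,u)$ with $z_{h\{u\}}>0$ is a forest. Otherwise we could alternately add and subtract a small amount around a cycle, in either direction, and $z$ would not be a vertex. Root each tree arbitrarily.

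An *entry* is a triple $(h,A,u)$ with $z_{hA}>0$ and $u\in A$. It contributes $z_{hA}w_{hu}(|A|)$ to $Z$. Set $R=100\sqrt{\log M}>83$, and divide the entries into three types:

1. Entries with $|A|\ge2$ and $c_{hu}(|A|)\le R$.
2. Other entries for which either $a_{hu}\ge1$, or $A=\{u\}$ and $h$ is the parent of $u$.
3. All remaining entries.

Let $Z_i$ be the total contribution of type $i$. For $y\ge0$ define

$$p_{hu}(y)=\sum_{A\ni u:\ w_{hu}(|A|)>y}z_{hA},\qquad p_u(y)=\sum_hp_{hu}(y)\le1 .$$

Then $Z=\sum_u\int_0^\infty p_u(y)\,dy$.

### B. The scheduling policy

The policy runs the following three roundings and uses the best resulting schedule.

#### 1) Independent rounding

Each helper independently draws its group from $z_h$.

**Lemma 1.** *Independent rounding gives $\mathbb EW\ge\rho Z+Z_2^2/(8eZ)$.*

*Proof.* Fix $u$ and $y$ with $p=p_u(y)>0$, and let $q=\max_hp_{hu}(y)\le p$. Since $(1-q)e^q\le1-q^2/2$,

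$$\prod_h(1-p_{hu}(y))\le(1-q)e^{q-p}\le e^{-p}-\frac{q^2}{2e}.$$

The function $1-e^{-p}-\rho p$ vanishes at $0$ and $1$, and its second derivative is at most $-1/e$ between them. It is therefore at least $p(1-p)/(2e)$. Hence

$$\Pr(Q_u\mu_u>y)\ge\rho p+\frac{p(1-p)+q^2}{2e}\ge\rho p+\frac{q^2}{2ep},$$

where the last step uses $q\le p$.

The type 2 entries of a user involve at most two helpers, so $Z_2\le2\sum_u\int q\,dy$. By Cauchy–Schwarz, $\sum_u\int q^2/p\,dy\ge Z_2^2/(4Z)$. Integrating over $y$ and summing over $u$ gives the claim. ∎

#### 2) Shrinking groups

Each helper independently draws $A_h$ from $z_h$. Conflicts are then settled by the random-order contention resolution rule of Lee and Singla [14], with an added deadline.

Let $\bar p_{hu}=\sum_{A\ni u}z_{hA}$. Each pair $(h,u)$ receives an independent uniform time $s_{hu}\in[0,1]$. If $u\in A_h$, helper $h$ invites $u$ at that time with probability $e^{-\bar p_{hu}s_{hu}}$, using an independent coin. User $u$ has an independent exponential deadline of rate $1-\sum_h\bar p_{hu}$, which is infinite if the rate is zero. The user joins the first helper to invite it, provided the invitation precedes the deadline. Each helper serves only the users who join it.

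**Lemma 2.** *Shrinking gives $\mathbb EW\ge\rho Z+Z_1/(4e^2(1+R))$.*

*Proof.* A helper $h'$ has not invited $u$ by time $s$ with probability

$$1-\bar p_{h'u}\int_0^se^{-\bar p_{h'u}s'}ds'=e^{-\bar p_{h'u}s}.$$

Condition throughout on $A_h=A\ni u$. Given $s_{hu}=s$, user $u$ joins $h$ with probability exactly $e^{-s}$, so it joins with overall probability $\rho$.

Let $v\in A\setminus\{u\}$. The decision of $v$ is independent of $s_{hu}$. Given $s_{hu}=s$, the probability that $u$ joins $h$ and $v$ does not is thus at least $e^{-s}-\rho\ge1/e-s$. Integrating over $s\in[0,1/e]$ gives $1/(2e^2)$.

Let $S=|A|$, and let $S'=\theta S$ be the final size of the group. If $S\ge2$, summing over $v$ yields

$$\mathbb E\big[\mathbf 1\{u\text{ joins }h\}(1-\theta)\big]\ge\frac{S-1}{2e^2S}\ge\frac1{4e^2}. \tag{5}$$

Suppose that $u$ joins, and put $\gamma=a_{hu}x_S$ and $c=\log(1+\gamma)$. Since $x_{S'}\ge x_S/\theta$ and $\log \zeta\ge1-1/\zeta$,

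$$c_{hu}(S')-c\ge\log\frac{1+\gamma/\theta}{1+\gamma}\ge\frac{(1-\theta)\gamma}{\theta+\gamma}\ge(1-\theta)(1-e^{-c})\ge\frac{(1-\theta)c}{1+c}.$$

Every entry therefore realizes at least $\rho$ times its contribution. By (5), a type 1 entry realizes a further fraction $1/(4e^2(1+R))$. ∎

#### 3) Merging groups

Here a helper sometimes draws two groups and merges them, which lets it use $z$ at an intensity above one. The benefit of exceeding intensity one is the idea behind the density bound of [7]. Our task is to merge different groups at little cost. Set

$$K=2\Big\lceil2+\tfrac12\sqrt{\log M}\Big\rceil,\qquad\tau=\frac1{8K},\qquad\epsilon=\frac1{4K^2}.$$

Then $6\le K\le9\sqrt{\log M}$.

For each helper $h$, lay out its groups along $[0,1]$ as intervals of length $z_{hA}$, in three blocks:

- First come the groups with no type 3 entry, including the empty group.
- Next come the singletons whose entry has type 3. The user in such a singleton is the parent of $h$, so this block holds at most one group.
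- Last come the remaining groups, in non-decreasing order of size.

Cut $[0,1]$ into $K$ equal cells. Call a cell *bad* if it straddles two blocks, or if it lies in the last block and meets two groups whose sizes differ by a factor above $e^{R/48}$. The logarithms of these factors sum to at most $\log M$. Hence at most $2+48(\log M)/R\le K/2$ cells are bad. *Mark* exactly $K/2$ cells that are not bad.

A *draw* from a cell is the group containing a uniform point of that cell. Independently of the other helpers, $h$ takes exactly one of the following actions:

- For each unmarked cell, with probability $(1+\tau)/K$, it serves one draw from that cell.
- For each marked cell, with probability $(1+\tau)/K-2\epsilon$, it serves one draw from that cell.
- For each marked cell, with probability $\epsilon$, it takes two independent draws $A,A'$ from that cell. It serves the set $C$ of users having a type 3 entry in $A$ or in $A'$.

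The probabilities sum to $1+\tau-K\epsilon/2=1$.

**Lemma 3.** *Merging produces a valid schedule with*

$$\mathbb EW\ge\rho Z+\tau\big(Z/6-4Z_1-4Z_2\big).$$

*Proof.* We first show that, in a double draw, every type 3 entry keeps at least $23/24$ of its rate. In the first block there is no such entry, and in the second block $C=A=A'$.

In the last block, a type 3 entry $(h,A,u)$ has $a_{hu}<1$ and $c_{hu}(|A|)>R$. By (1), this forces $|A|<(M+1)e^{-R}$, and likewise for $A'$. Thus $|C|\le(M+1)/2\le M$. Also $|C|\le2e^{R/48}|A|$, so

$$x_{|C|}\ge\frac{M+1}{2|C|}\ge\frac{x_{|A|}}{4e^{R/48}}.$$

The rate falls by at most $R/48+\log4\le R/24$, which proves the assertion.

Define the *offer* of $h$ to $u$ as the largest $w_{hu}(|A|)$ over its drawn groups $A\ni u$, or zero if there are none. Fix $y\ge0$. Let $\nu_i$ be the probability that one draw from cell $i$ offers $u$ more than $y$. Then $\sum_i\nu_i=Kp_{hu}(y)$. With $\ell=(1+\tau)p_{hu}(y)\le3/2$, the offer exceeds $y$ with probability

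$$\ell-\epsilon\sum_{i\text{ marked}}\nu_i^2\ \ge\ \ell-\frac{\ell^2}4\ \ge\ \ell-\frac{\ell^2}2+\frac{\ell^3}6\ \ge\ 1-e^{-\ell}.$$

By independence and concavity, the best offer to $u$ exceeds $y$ with probability at least

$$1-e^{-(1+\tau)p_u(y)}\ge(1-e^{-1-\tau})p_u(y)\ge(\rho+\tau/3)p_u(y).$$

The last step uses $\tau\le1/48$. The best offers therefore have expected sum at least $(\rho+\tau/3)Z$.

An offer can exceed the value delivered only in a double draw. The expected number of appearances of a group $A$ in double draws of $h$ is at most $2\epsilon Kz_{hA}=4\tau z_{hA}$. The expected shortfall is thus at most $4\tau(Z_1+Z_2+Z_3/24)$. Subtracting it and using $Z_3\le Z$ proves the lemma. ∎

## IV. Policy Performance

Define

$$\beta_-(M)=\rho+\frac{10^{-6}}{\sqrt{\log M}},\qquad\beta_+(M)=\rho+\frac{200}{\sqrt{\log M}}.$$

**Theorem 1.** *For every $M\ge2$, the randomized policy of Section III has ratio $\beta_-(M)$. Its running time is polynomial in $M$ and the input length.*

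*Proof.* If $Z_1\ge Z/96$, Lemma 2 gives $\mathbb EW/Z-\rho\ge1/(384e^2(1+R))$. If $Z_2\ge Z/96$, Lemma 1 gives $1/(8e\cdot96^2)$. Otherwise Lemma 3 gives $\tau/12=1/(96K)$. Each of these exceeds $3\cdot10^{-6}/\sqrt{\log M}$, and $Z\ge W^*$. The remaining slack absorbs the errors from computing logarithms and sampling to finite precision. ∎

**Theorem 2.**

*(a) For every $\varepsilon>0$ there is $M_0$ such that, for each fixed $M\ge M_0$, achieving ratio $\rho+\varepsilon$ in (3) is NP-hard.*

*(b) Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For each fixed $M\ge2$, no randomized polynomial-time scheduler has ratio $\beta_+(M)$.*

*Proof.* See Appendix A, which uses the construction of Section V. ∎

Approximate max-weight scheduling is known to preserve a corresponding fraction of network performance [15], [16]. Part (a) of the next result is of that kind. Part (b) shows that spreading the computation over many slots does not help when the topology changes. For a related obstruction in other network models, based on delay, see [17].

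Call a streaming policy *efficient* if it keeps a state of polynomially many bits in the size of the network, including whatever it reads of the queues. In each slot it must act in randomized polynomial time, using this state and the current gains and menus.

**Corollary 1.** *Consider the model of Section II-B.*

*(a) Let each user request an item maximizing $VD-Q_u(t)B$, where $V>0$, and schedule by Theorem 1. Then $Q_u(t)\le VD_{\max}/B_{\min}+\kappa$, and for all $T$ and $F$,*

$$\frac1{FT}\sum_{t=0}^{FT-1}\sum_u\mathbb ED_u(t)\ \ge\ \frac{\beta_-(M)}F\sum_{j=0}^{F-1}\mathbb E\phi_j^{\rm opt}-\frac{|\mathcal U|\kappa^2T}{2V}.$$

*(b) Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $M$ with $\beta_+(M)<1$. For every efficient policy there are arbitrarily large networks, each with a number $Y>0$ and gains chosen from the past, with the following properties. For $T=1$, every frame has $\phi_j^{\rm opt}\ge Y$. If the queues of the policy are stable, then*

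$$\limsup_{F\to\infty}\frac1F\sum_{t=0}^{F-1}\sum_u\mathbb ED_u(t)\le\beta_+(M)\,Y.$$

*Proof.* See Appendix B. ∎

For a deterministic policy, the gains in part (b) form an ordinary fixed sequence.

## V. Hard Networks with Massive MU-MIMO Helpers

### A. Colored coverage

An instance of *colored coverage* has $n$ helpers and a set $\mathcal X$ of elements. Each element has a color in $\{1,\dots,L\}$ and is adjacent to at most $\Delta$ helpers. Each helper is adjacent to at most $b$ elements of each color.

A coloring of the helpers *covers* an element if some adjacent helper has the color of that element. Let $\mathrm{cov}^*$ be the largest number of elements covered by one coloring.

### B. Group sizes as colors

**Lemma 4.** *Let $\Lambda\ge8$ be an integer, let $\lambda=\log\Lambda$, and let $M\ge2\Delta b\Lambda^{2L+1}$. Every colored coverage instance yields an instance of (3) with*

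$$\lambda\,\mathrm{cov}^*\le W^*\le\lambda\,\mathrm{cov}^*+6bn. \tag{6}$$

*The lower bound is attained by giving rate at least $\lambda$ to users of total weight $\mathrm{cov}^*$. The users and their weights depend only on $\Lambda$ and the number of elements of each color. For fixed $M$, the construction takes polynomial time.*

*Proof.* Replace each element of color $j$ by $\Lambda^{2j}$ users of weight $\Lambda^{-2j}$. Put

$$S_j=b\Lambda^{2j},\qquad\alpha_j=(\Lambda-1)/x_{S_j}.$$

Since $S_j\le M/2$, we have $x_{S_j}\ge M/(2S_j)$, and hence $\alpha_j\le1/\Delta$.

If the element has $d$ adjacent helpers, give its users gain $\alpha_j/(1-(d-1)\alpha_j)$ from each of them, and gain zero from all others. By (1), $a_{hu}=\alpha_j$ on these links, so $c_{hu}(S_j)=\lambda$. Take $\mathcal N(h)=\mathcal U$.

For the lower bound, fix an optimal coloring. Assign the users of each covered element to one helper that covers it. A helper of color $j$ then serves at most $S_j$ users, so each gets rate at least $\lambda$.

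For the upper bound, fix any schedule and a helper with a group of size $S\ge1$. Put $\theta_j=S/S_j$. The users of color $j$ in the group that have nonzero gain weigh at most $b\min\{\theta_j,1\}$ in total. Since $x_S\le M/S$, each has rate at most $\log(1+2\Lambda/\theta_j)$.

Consecutive $\theta_j$ differ by a factor $\Lambda^2$, so at most one lies in $[1/\Lambda,\Lambda)$. Give the helper that color. If there is none, or if the helper is idle, color it arbitrarily. We bound the contribution of this helper in three ranges.

*Colors with $\theta_j\ge\Lambda$.* These contribute at most

$$\sum_j\frac{2b\Lambda}{\theta_j}\le\frac{2b}{1-\Lambda^{-2}}\le3b.$$

*Colors with $\theta_j<1/\Lambda$.* Here $1+2\Lambda/\theta_j\le3/\theta_j^2$. From $\log \zeta\le \zeta/e$ we get $\log(3/\theta^2)=4\log(3^{1/4}/\sqrt\theta)\le2/\sqrt\theta$. These colors contribute at most

$$\sum_j2b\sqrt{\theta_j}\le\frac{2b\Lambda^{-1/2}}{1-\Lambda^{-1}}\le b.$$

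*The color with $1/\Lambda\le\theta_j<\Lambda$.* Let $\vartheta=\min\{\theta_j,1\}$. Each rate is at most $\lambda+\log(3/\vartheta)$. The total weighted excess over $\lambda$ is at most $b\vartheta\log(3/\vartheta)\le2b$. The users concerned belong to elements that this helper covers.

Thus, apart from at most $6b$ per helper, all value comes from users of covered elements, at rate at most $\lambda$. Each user decodes only one stream, so this part is at most $\lambda\,\mathrm{cov}^*$. ∎

## VI. An Example with Few Antennas

Lemma 4 needs very large arrays. The following example applies to the values $M=10,20,40$ simulated in [1].

**Proposition 1.** *For every fixed $M\ge8$, problem (3) is NP-hard, and has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. This holds even if each helper has four users and each user hears at most two helpers.*

*Proof.* Take a cubic graph on $n$ vertices, and place a helper at each vertex. Each edge becomes a user of weight one, with gain one from its two endpoints, so that $a_{hu}=1/2$. Serving $k$ edge users earns $f(k)=k\log(1+x_k/2)$. For $M\ge8$,

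$$\Big(\frac{M+4}6\Big)^3>\Big(\frac{M+3}4\Big)^2>\frac{M+2}2,$$

which says that $f(3)>f(2)>f(1)$.

Give each helper one private user with gain $\eta$ and rate $r(S)=\log(1+\eta x_S)$. There are no other links. For $S\in\{2,3\}$ we have $x_S/x_1<1/S$, so a small rational $\eta$ gives $r(S)/r(1)<1/S$. Let $v$ be the value of serving the private user alone.

Every other nonempty group with at most two edge users has one of the values

$$f(1),\qquad f(2),\qquad v\frac{r(2)}{r(1)}+\frac{f(2)}2,\qquad v\frac{r(3)}{r(1)}+\frac{2f(3)}3 .$$

At $v=f(3)$, all four are strictly below $v$. By continuity, we can choose a rational private weight so that this still holds and $v<f(3)$.

Let $v'\ge f(3)>v$ be the best value of a group containing all three edge users. In a schedule with disjoint groups, the helpers using such groups form an independent set, and every independent set can be realized. Hence

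$$W^*=nv+(v'-v)I,$$

where $I$ is the independence number. For some absolute $\delta>0$, approximating $I$ within $1-\delta$ on cubic graphs is NP-hard [18]. Since $I\ge n/4$ and $v,v'$ depend only on $M$, the claim follows. ∎

## Appendix A: Proof of Theorem 2

### Part (a)

We use the following consequence of Feige's reduction [8], established by Kapralov, Post and Vondrák [10, Sec. 2.1]. Their agents are our colors and their items are our helpers, with one copy of their universe for each agent.

*For every $\delta>0$ there are constants $L,b$ for which it is NP-hard to distinguish $\mathrm{cov}^*=|\mathcal X|$ from $\mathrm{cov}^*\le(\rho+\delta)|\mathcal X|$. This holds for instances in which each helper is adjacent to exactly $b$ elements of each color and $bn=|\mathcal X|$.*

The average element has $L$ adjacent helpers. Delete the adjacencies of elements having more than $\Delta=\lceil L/\delta\rceil$ of them. This affects at most $\delta|\mathcal X|$ elements.

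Apply Lemma 4 with $\lambda\ge6/\delta$. For every sufficiently large fixed $M$, it is then NP-hard to distinguish

$$W^*\ge(1-\delta)\lambda|\mathcal X|\qquad\text{from}\qquad W^*\le(\rho+2\delta)\lambda|\mathcal X|.$$

Taking $\delta$ small proves part (a).

### Part (b)

We now need a gap whose error is $O(1/L)$ with only $L$ colors.

**Lemma 5.** *Assume the UGC, and fix a prime $L\ge7$. There is a randomized polynomial-time reduction from SAT to colored coverage with $L$ colors, $\Delta=L$, $b=4L^4$ and $bn=4|\mathcal X|$. With probability at least $0.9$:*

- *a satisfiable formula gives $\mathrm{cov}^*\ge(1-3/L)|\mathcal X|$;*
- *an unsatisfiable formula gives $\mathrm{cov}^*\le(\rho+2/L)|\mathcal X|$.*

*The number of helpers and the number of elements of each color depend only on the length of the formula.*

*Proof.* Consider the following constraint satisfaction problem. An instance is a distribution on $L$-tuples of variables with values in $\mathbb Z_L$. The payoff of a tuple is its number of distinct values divided by $L$. The value of the instance is the largest expected payoff of an assignment.

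The basic semidefinite relaxation has a vector for each variable–value pair and a distribution on the assignments of each tuple. The one- and two-variable marginals of these distributions must equal the corresponding inner products. Raghavendra's theorem [19] states the following, for any fixed bounded payoff on a fixed finite domain.

*If some instance has relaxation value at least $c$ and value at most $s$, then under the UGC, for every $\eta>0$, it is NP-hard to distinguish instances of value at least $c-\eta$ from instances of value at most $s+\eta$.*

*Step 1: a gap instance.* We use pairwise independence, in the manner of [20]. Take a uniform tuple of distinct variables among $4L^3$ variables. On each tuple use the assignment $(\xi+i\xi')_{i\in\mathbb Z_L}$, with $\xi,\xi'$ independent and uniform in $\mathbb Z_L$.

The coordinates are uniform and pairwise independent. They therefore match the vectors given by the indicator functions of independent uniform values for all variables. The payoff is $1$ if $\xi'\ne0$ and $1/L$ otherwise. So the relaxation value is at least $1-1/L+1/L^2$.

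Now fix an assignment in which value $j$ has frequency $f_j$. Sampling the tuple with replacement changes the expected payoff by at most $\binom L2/(4L^3)\le1/(8L)$. By concavity, the payoff is at most

$$\frac1L\sum_j\big(1-(1-f_j)^L\big)+\frac1{8L}\le1-\Big(1-\frac1L\Big)^L+\frac1{8L}\le\rho+\frac1{2L},$$

where we used $(1-1/L)^{L-1}\ge1/e$. With $\eta=1/L^2$, it is NP-hard under the UGC to distinguish value at least $1-1/L$ from value at most $\rho+1/L$.

*Step 2: bounded degree.* We use the copying and sampling method of Trevisan [21]. Let $N$ be a polynomial in the formula length that bounds the number of variables. If variable $v$ occurs in a random tuple with probability $\pi_v$, create $\lceil N\pi_v/L\rceil$ helpers as its copies. There are at most $2N$ copies. Add isolated helpers to make $n=2N$.

Sample $m=2L^3N$ independent hyperedges. For each one, draw a tuple and choose one uniform copy of each distinct variable in it. Under a coloring of the helpers, the payoff of a hyperedge is its number of colors divided by $L$.

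For a fixed coloring, the expected payoff equals that of the random assignment in which each variable independently takes the color of a uniform copy. It is therefore at most the value of the original instance. Equality holds when all copies follow an optimal assignment.

By Hoeffding's inequality, the empirical payoffs of all colorings lie within $1/L$ of their means, except with probability at most $2L^{2N}e^{-4LN}$.

Each helper has expected degree at most $mL/N=2L^4$. Replace by the empty set every hyperedge that contains a helper of degree above $b=4L^4$. Conditioning on a hyperedge and applying the Chernoff bound to the others shows that it is replaced with probability at most $Le^{-2L^4/3}$. By Markov's inequality, at most $m/L$ hyperedges are replaced, except with probability at most $L^2e^{-2L^4/3}$. The two failure probabilities sum to less than $0.1$.

Finally, create one element of each color for every hyperedge, adjacent to the helpers of that hyperedge. Then $|\mathcal X|=mL$ and $bn=4|\mathcal X|$. The fraction of elements covered equals the average payoff. Sampling changes this fraction by at most $1/L$, and the replacements lower it by at most $1/L$. ∎

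We now prove part (b). If $\log M<147$, then $\beta_+(M)>1$ and there is nothing to prove. Otherwise let $L$ be the largest prime not exceeding $\sqrt{(\log M)/3}$. Then $L\ge7$, and Bertrand's postulate gives $L\ge\frac12\sqrt{(\log M)/3}$.

Take $\Lambda=3^L$, so that $\lambda\ge L$. Lemma 4 applies to the instances of Lemma 5, because

$$2\Delta b\Lambda^{2L+1}=8L^5\,3^{2L^2+L}\le e^{3L^2}\le M.$$

Put $Y=(1-3/L)\lambda|\mathcal X|$. When the reduction succeeds, a satisfiable formula gives $W^*\ge Y$. An unsatisfiable one gives, by (6),

$$W^*\le\Big(\rho+\frac{26}L\Big)\lambda|\mathcal X|\le\Big(\rho+\frac{49}L\Big)Y\le\Big(\rho+\frac{170}{\sqrt{\log M}}\Big)Y. \tag{7}$$

In all cases, (6) gives $0\le W\le8Y$. For fixed $M$, a constant number of independent runs of a scheduler thus distinguishes $\mathbb EW\ge\beta_+(M)Y$ from (7) with probability at least $0.9$. A scheduler with ratio $\beta_+(M)$ would put SAT in BPP. ∎

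## Appendix B: Proof of Corollary 1

### Part (a)

A user with $Q_u(t)>VD_{\max}/B_{\min}$ requests $(0,0)$, which gives the queue bound.

Write $\beta=\beta_-(M)$ and $\Psi(t)=\frac12\sum_uQ_u(t)^2$. Let $B_u^*,D_u^*,\mu_u^*$ be the decisions of the oracle. Suppressing the slot index, (2) gives

$$\Psi(t+1)-\Psi(t)-V\sum_uD_u\le\frac{|\mathcal U|\kappa^2}2+\sum_u(Q_uB_u-VD_u)-\sum_uQ_u\mu_u .$$

The request rule ensures that

$$Q_uB_u-VD_u\le\min\{0,\,Q_uB_u^*-VD_u^*\}\le\beta(Q_uB_u^*-VD_u^*).$$

Given the past and the current gains, Theorem 1 shows that $\sum_uQ_u\mu_u$ has mean at least $\beta W^*(t)$. Moreover, $W^*(t)\ge\sum_uQ_u\mu_u^*$ on every sample path. Hence

$$\mathbb E\Big[\Psi(t+1)-\Psi(t)-V\sum_uD_u\Big]\le\frac{|\mathcal U|\kappa^2}2+\beta\,\mathbb E\sum_u\big[Q_u(B_u^*-\mu_u^*)-VD_u^*\big]. \tag{8}$$

Within frame $j$ we have $|Q_u(t)-Q_u(jT)|\le\kappa(t-jT)$ and $\sum_t(B_u^*-\mu_u^*)\le0$. It follows that

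$$\sum_tQ_u(B_u^*-\mu_u^*)\le\kappa^2T(T-1)/2.$$

Sum (8) over $F$ frames, use $\Psi(0)=0\le\Psi(FT)$, and divide by $VFT$.

### Part (b)

Use the networks of Appendix A, part (b). For formulas of length $k$, these networks have the same helpers, users and weights, and differ only in their gains. Denote the weights by $q_u$. Give user $u$ the fixed menu $\{(0,0),(\lambda,q_u\lambda)\}$, so that $D_u=q_uB_u$.

Call a gain matrix *good* if it is a possible output of the reduction at length $k$ and has $\lambda\,\mathrm{cov}^*\ge Y$. By Lemma 4, the one-slot oracle earns at least $Y$ on a good matrix.

We claim that, for infinitely many $k$, every state of the policy admits a good matrix on which its schedule satisfies

$$\mathbb E\sum_uq_u\mu_u\le\beta_+(M)Y. \tag{9}$$

Suppose not. Then for every large $k$, some state violates (9) on all good matrices. This state has polynomial length, so it can be supplied as advice.

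Given a formula, run the reduction and then repeatedly simulate one slot of the policy from this state. When the reduction succeeds, the mean of $\sum_uq_u\mu_u$ exceeds $\beta_+(M)Y$ for a satisfiable formula, and is bounded by (7) for an unsatisfiable one. As in Appendix A, this decides SAT with bounded error. Thus $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$, contrary to the hypothesis.

Fix a length $k$ for which the claim holds. In every slot, present a good matrix satisfying (9) for the current state. From (2),

$$\sum_{t<F}B_u(t)\le\sum_{t<F}\mu_u(t)+Q_u(F).$$

Multiplying by $q_u$, summing over users and taking expectations gives

$$\frac1F\sum_{t<F}\sum_u\mathbb ED_u(t)\le\beta_+(M)Y+\frac1F\sum_uq_u\,\mathbb EQ_u(F).$$

The last term tends to zero when the queues are stable. ∎

## References

[1] D. Bethanabhotla, G. Caire and M. J. Neely, "WiFlix: Adaptive video streaming in massive MU-MIMO wireless networks," arXiv:1505.06856, 2015.

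[2] D. Bethanabhotla, O. Y. Bursalioglu, H. C. Papadopoulos and G. Caire, "Optimal user-cell association for massive MIMO wireless networks," arXiv:1407.6731, 2014.

[3] Y. Xu and S. Mao, "User association in massive MIMO HetNets," arXiv:1501.03407, 2015.

[4] M. Sanjabi, M. Razaviyayn and Z.-Q. Luo, "Optimal joint base station assignment and beamforming for heterogeneous networks," *IEEE Trans. Signal Process.*, 2014.

[5] S. Dobzinski and M. Schapira, "An improved approximation algorithm for combinatorial auctions with submodular bidders," in *Proc. SODA*, 2006.

[6] U. Feige, "On maximizing welfare when utility functions are subadditive," *SIAM J. Comput.*, 2009.

[7] M. Feldman, J. Naor and R. Schwartz, "A unified continuous greedy algorithm for submodular maximization," in *Proc. FOCS*, 2011.

[8] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[9] S. Khot, R. J. Lipton, E. Markakis and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, 2008.

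[10] M. Kapralov, I. Post and J. Vondrák, "Online submodular welfare maximization: Greedy is optimal," in *Proc. SODA*, 2013; arXiv:1204.1025.

[11] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. STOC*, 2002.

[12] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, Sept. 2026.

[13] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] E. Lee and S. Singla, "Optimal online contention resolution schemes via ex-ante prophet inequalities," in *Proc. ESA*, 2018.

[15] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Netw.*, 2006.

[16] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[17] D. Shah, D. N. C. Tse and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inf. Theory*, 2011.

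[18] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, 2000.

[19] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *Proc. STOC*, 2008.

[20] P. Austrin and E. Mossel, "Approximation resistant predicates from pairwise independence," *Comput. Complexity*, 2009.

[21] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *Proc. STOC*, 2001.
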